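# Brown's method for the obstacle problem under mesh refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brown's and Newton's methods for complementarity problems are compared on the finite difference obstacle problem for the Laplacian. The domain is a bounded convex subset of $\mathbb R^d$, and the load and the solution are continuous. Newton's method without smoothing can need order $1/h$ iterations to reach a fixed accuracy. We start Brown's method from a subsolution and cycle the direction of elimination through the $2d$ coordinate directions. With the minimum function, it reaches any given accuracy on all sufficiently fine meshes within a number of iterations independent of $h$. Under a regularity condition at the free boundary, the error decays geometrically, uniformly in $h$, down to the order of the discretization error plus $h^2$. For the Fischer-Burmeister function with weight $\sigma$, both bounds acquire a term of order $1/\sigma$. An example shows that the first bound needs this term. The results extend to the Jacobian smoothing method when the smoothing parameters are small enough for the given mesh and number of iterations.

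**Key words.** Complementarity problem, Brown's method, obstacle problem, mesh independence

**AMS subject classifications.** 65H10; 90C33; 65N06

## 1 Introduction

Brown's method [1] linearizes the equations of a system one at a time during Gaussian elimination. For smooth systems satisfying convexity hypotheses, its monotone convergence and its relation to Newton's method are treated in Frommer [2] and Milaszewicz [3]. Krejić, Lužanin and Rapajić [4] adapted it to complementarity problems. Their analysis is local, and in their experiments, with at most 100 unknowns, the two methods are almost indistinguishable.

We ask whether the methods remain alike when the number of unknowns grows through mesh refinement. The natural test is the obstacle problem. There the semismooth Newton method with the minimum function is the primal-dual active set method, see Hintermüller, Ito and Kunisch [5]. Its iteration counts grow under refinement, as analyzed recently in Papadopoulos and Hintermüller [6].

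It turns out that each method can be arbitrarily faster than the other. A Brown iteration can move the free boundary across many mesh layers, provided that the elimination runs in a suitable direction. For the minimum function, a subsolution as starting point and cycling directions, this gives a mesh independent error bound with no assumption on the free boundary (Theorem 1). For regular solutions it gives a mesh independent linear rate, so that $O(\log(1/h))$ iterations reach the order of the discretization error plus $h^2$ (Theorem 2). Newton's method can need order $1/h$ iterations on the same problems. The Fischer-Burmeister function behaves like the minimum function if the operator is weighted by $h^{-2}$. With a fixed weight, however, Brown's method can stall on a problem where Newton's method converges quadratically, uniformly in $h$ (Theorem 4).

The closest earlier methods concern tridiagonal problems. Brennan and Schwartz [7] combine elimination with projection, Cryer [8] enlarges the inactive set in alternating forward and backward passes, and Le Floc'h [9] uses two opposite sweeps. The monotone growth of the inactive set goes back to Chandrasekaran [10], and cycling of directions is familiar from fast sweeping, see Zhao [11]. We know of no earlier mesh independent bound for such an elimination method when $d\ge2$.

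Other remedies for mesh dependence use a hierarchy of meshes, as in Kornhuber [12], or solve a nonlinear problem in each step, as in the proximal method analyzed by Keith, Qin and Reyes Rivas [13]. Brown's method uses one mesh, one band elimination per iteration and full steps. Our results count iterations, and we do not claim that the method is cheaper than multigrid.

Section 2 describes the problem and the tools. Section 3 contains the algorithm and the two convergence theorems. Smoothing is treated in Section 4, and Section 5 gives the comparison with Newton's method.

## 2 Preliminaries

Let $\Omega\subset\mathbb R^d$ be bounded, open and convex, with $0\in\Omega$. We write $B(z,r)$ for closed balls and put $\Omega^r=\{z: \operatorname{dist}(z,\Omega)\le r\}$. Let $q,u\in C(\bar\Omega)$ satisfy the obstacle problem

$$u\ge0,\qquad \Delta u\le q\ \text{ in }\Omega,\qquad \Delta u=q\ \text{ in }\Omega\cap\{u>0\} \tag{1}$$

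in the sense of distributions. The data are $q$ and $g=u|_{\partial\Omega}$. We extend $u$ and $q$ to $\mathbb R^d$ by composition with the projection onto $\bar\Omega$. Let $\omega$ be a concave modulus of continuity of both functions, with $\omega(r)\ge r$. Positive constants $c,C,c_1,C_1,\dots$ depend only on $\Omega,q,u$ and $\omega$.

For $0<h\le1$, the $n$ points of $\Omega_h=\Omega\cap h\mathbb Z^d$ are called *nodes*, and $\|\cdot\|$ is the maximum norm over the nodes. A vector $x\in\mathbb R^n$ is a function on $\Omega_h$. At lattice points $z\notin\Omega$ we set $x(z)=u(z)$, which is a value of $g$. With the canonical basis $e^1,\dots,e^d$, define

$$\Delta_hw(z)=h^{-2}\sum_{j=1}^d\big(w(z+he^j)-2w(z)+w(z-he^j)\big),\qquad F(x)=q-\Delta_hx .$$

The discrete problem is

$$x\ge0,\qquad F(x)\ge0,\qquad x^\top F(x)=0. \tag{2}$$

The mapping $F$ is affine, and its Jacobian $A$ is a symmetric positive definite M-matrix. Hence (2) has a unique solution $x^*$.

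We use the standard discrete *maximum principle* in the following form. Let $D\subset h\mathbb Z^d$ be finite. Suppose that $\Delta_hw\ge0$ at those points of $D$ where $w>0$, and that $w\le0$ at all neighbours of $D$ outside $D$. Then $w\le0$ on $D$.

The function $P(z)=|z|^2/(2d)$ satisfies $\Delta P=\Delta_hP=1$. Put

$$P_0=\max_{\Omega^3}P,\qquad X=\max g+P_0\max|q|,\qquad Q=1+X+\max|q| .$$

**Definition 1** *A vector $x$ is a subsolution if $x\ge0$ and $F_i(x)\le0$ whenever $x_i>0$.*

Both $0$ and $x^*$ are subsolutions. The maximum principle, applied to $x-x^*$ and to $x^*-\max g-(P_0-P)\max|q|$, shows that every subsolution satisfies

$$0\le x\le x^*\le X. \tag{3}$$

Problem (2) is equivalent to the system $\phi(x_i,F_i(x))=0$, $i=1,\dots,n$. We consider two choices of $\phi$ and attach a number $\Lambda$ to each:

$$\phi(s,t)=-\min\{s,t\},\qquad \Lambda=0; \tag{4}$$

$$\phi(s,t)=\sqrt{s^2+\sigma^2t^2}-s-\sigma t,\qquad \Lambda=\frac1{2\sigma},\qquad\sigma\ge1. \tag{5}$$

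Choice (5) is the Fischer-Burmeister function [14] applied to $\sigma F$. The weight does not change the solution.

Both functions are convex and positively homogeneous. If $-(a,b)\in\partial\phi(s,t)$, then $a,b\ge0$, $a+b>0$ and $\phi(s,t)=-as-bt$. Thus every linearization of the $i$-th equation has the form

$$a_ix_i+b_iF_i(x)=0. \tag{6}$$

The matrix $J=\operatorname{diag}(a_i)+\operatorname{diag}(b_i)A$ has nonpositive off-diagonal entries. It maps the positive vector $A^{-1}(1,\dots,1)^\top$ to a positive vector. Therefore all its principal submatrices are nonsingular M-matrices, and their inverses are nonnegative with positive diagonal.

**Lemma 1** *Let $s\ge0$, $st\le0$ and $-(a,b)\in\partial\phi(s,t)$. Then $as+bt\le0$. If $s=0<t$, then $b=0$. If $s>0$ or $t<0$, then $b>0$ and $a/b\le\Lambda$.*

**Proof.** The first claim holds because $\phi(s,t)\ge0$. For $s=0<t$ we have $(a,b)=(1,0)$. In the last case $t\le0$ and $t<s$, so (4) gives $(a,b)=(0,1)$. For (5), with $\rho=\sqrt{s^2+\sigma^2t^2}$, we have $b\ge\sigma$ and

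$$\frac ab=\frac{\rho-s}{\sigma(\rho+\sigma|t|)}. \tag{7}$$

This is at most $\Lambda$, since $\rho-s\le\sigma|t|\le\rho$. $\square$

The next lemma replaces $u$ by a smooth approximate solution. Mollification is a standard tool in error estimates for monotone schemes, see Krylov [15].

**Lemma 2** *There is $C_1$ with the following property. For $0<r\le1$ and $h\le r^2$ there is a function $v$, smooth near $\Omega^{3r}$, such that*

*a) $|v-u|\le C_1\omega(r)$ and $|D^jv|\le C_1\omega(r)r^{-j}$, $j=1,\dots,4$, on $\Omega^{3r}$;*

*b) on $\Omega^{2r}$, both $\Delta v$ and $\Delta_hv$ are at most $q+C_1\omega(r)$, and both are at least $q-C_1\omega(r)$ wherever $u>C_1\omega(r)$.*

**Proof.** Let $B(0,r_0)\subset\Omega$ and $\vartheta=(1+5r/r_0)^{-1}$. By convexity, $\vartheta\zeta\in\Omega$ whenever $\operatorname{dist}(\zeta,\Omega)<5r$. On this set $U(\zeta)=u(\vartheta\zeta)$ satisfies $\Delta U\le\vartheta^2q(\vartheta\zeta)$, with equality where $U>0$. For $z\in\Omega^{3r}$ and $\zeta\in B(z,r)$ we have $|\vartheta\zeta-z|\le Cr$, so

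$$|U(\zeta)-u(z)|+|\vartheta^2q(\vartheta\zeta)-q(z)|\le C\omega(r).$$

Let $v$ be the convolution of $U$ with a standard mollifier supported in $B(0,r)$. The derivatives of the mollifier have mean zero, so the last estimate gives a). It also gives the claims about $\Delta v$. Finally, $|\Delta_hv-\Delta v|\le Ch^2\omega(r)r^{-4}\le C\omega(r)$ on $\Omega^{2r}$. $\square$

## 3 The algorithm and convergence results

A numbering of the nodes has *direction* $e\in\{\pm e^1,\dots,\pm e^d\}$ if $z$ precedes $z'$ whenever $e\cdot z<e\cdot z'$. The order within a layer is arbitrary.

**Algorithm 1: Brown's method with cycling directions**

S0: Choose a subsolution $x^0$ and a cyclic order of the $2d$ directions. Put $k:=0$.

S1: Number the nodes $z_1,\dots,z_n$ in the next direction, and put $y^1:=x^k$.

S2: For $i=1,\dots,n$, choose $-(a_i,b_i)\in\partial\phi(x_i^k,F_i(y^i))$ and determine $y^{i+1}$ from

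$$a_jy_j^{i+1}+b_jF_j(y^{i+1})=0\quad(j\le i),\qquad y_j^{i+1}=x_j^k\quad(j>i).$$

S3: Put $x^{k+1}:=y^{n+1}$, increase $k$ by one and go to S1. ♣

For (5) with $\sigma=1$, step S2 is the iteration of [4] without smoothing. The points $y^i$ need not be formed, because $F_i(y^i)$ is the value at $x^k$ of the function $F_i$ after elimination of the first $i-1$ variables. With lexicographic numberings, an iteration therefore costs one band elimination and one back substitution. By *Newton's method* we mean the iteration which solves (6) with all pairs $(a_i,b_i)$ taken at $x^k$.

**Definition 2** *The node $z_i$ is released in the iteration from $x^k$ to $x^{k+1}$ if $x_i^k>0$ or $F_i(y^i)<0$. The set of these nodes is denoted by $S_{k+1}$.*

**Lemma 3** *In every iteration of Algorithm 1 the following holds.*

*a) All $y^i$ are subsolutions, and $x^k=y^1\le y^2\le\dots\le y^{n+1}=x^{k+1}$.*

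*b) If $z_i$ is released, then $x_i^{k+1}>0$ and*

$$\Delta_hy^j(z_i)\le q(z_i)+\Lambda X\le Q\qquad\text{for all }j>i. \tag{8}$$

*c) $S_{k+1}\subset S_{k+2}$, and $S_{k+1}$ contains all nodes where $q<0$.*

**Proof.** a) Suppose that $y^i$ is a subsolution. It satisfies the first $i-1$ equations (6), and by Lemma 1 its residual in the $i$-th equation is nonpositive. The leading $i\times i$ block of $J$ has a nonnegative inverse, so $y^{i+1}\ge y^i$.

If $j\le i$ and $y_j^{i+1}>0$, equation (6) forces $b_j>0$ and $F_j(y^{i+1})\le0$. If $j>i$, the $j$-th component is unchanged and $F_j$ has not increased. So $y^{i+1}$ is a subsolution.

b) If $x_i^k>0$, positivity follows from a). Otherwise the residual $b_iF_i(y^i)$ is negative, and hence $y_i^{i+1}>0$. For $j>i$, equation (6) reads $\Delta_hy^j(z_i)=q(z_i)+(a_i/b_i)y_i^j$. Lemma 1 and (3) give (8).

c) The inclusion follows from b). If $x_i^k=0$ and $q(z_i)<0$, then $F_i(y^i)\le q(z_i)<0$. $\square$

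The following lemma is the main step. If the iterate is almost bounded below by a linear function vanishing at a node, then that node is released within one cycle. This holds however many layers separate it from the support of the iterate. From now on,

$$\eta=\frac1{64d}.$$

**Lemma 4** *Let $z_0$ be a node, and let $p\in\mathbb R^d$ and $R>0$ satisfy $h\le\eta R$ and $QR\le\eta|p|$. Suppose that every lattice point $z\in B(z_0,R)$ satisfies*

$$x^k(z)\ge p\cdot(z-z_0)-\eta|p|R, \tag{9}$$

*and in addition $x^k(z)\ge|p|R$ if $z\notin\Omega$. Then $z_0\in S_{k+2d}$.*

**Proof.** Move $z_0$ to the origin. Divide lengths by $R$, values of the iterates by $|p|R$, and $q$ and $Q$ by $|p|/R$. In these units $R=|p|=1$, $h\le\eta$ and $Q\le\eta$.

One of the next $2d$ iterations has a direction $e$ with $\alpha:=-p\cdot e\ge d^{-1/2}$. We work in that iteration. All its intermediate points are at least $x^k$. Put

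$$\ell(z)=p\cdot z,\qquad \psi(z)=\ell(z)+\frac{d\,\ell(z)^2-|z|^2+\frac12}{8d}.$$

Then $\Delta_h\psi=0$ and $\psi(0)>0$. On the unit ball,

$$\psi\le2,\qquad \partial_e\psi=-\alpha-\frac{\alpha\ell}4-\frac{e\cdot z}{4d}\le-\frac\alpha2. \tag{10}$$

On the shell $1-h<|z|\le1$ we have $|z|^2\ge3/4$, so $\psi\le\ell+\ell^2/8-2\eta$. At a lattice point of the shell where $\psi>0$, this gives $\ell>0$ and $\psi\le2(\ell-\eta)\le2x^k$. At lattice points of the ball outside $\Omega$ we have $x^k\ge1$. Therefore

$$\tfrac12\max\{\psi,0\}\le x^k \tag{11}$$

at all lattice points of the ball which lie in the shell or outside $\Omega$.

We prove by induction on $\tau=e\cdot z$ that every node $z$ with

$$|z|\le1-h,\qquad e\cdot z\le0,\qquad\psi(z)>0$$

is released. The origin is such a node, so this proves the lemma.

Let $z=z_i$ be such a node, and let $y=y^i$. Define

$$W(\zeta)=\tfrac12(\tau-e\cdot\zeta)\,\psi(\zeta),\qquad D=\{\zeta\in\Omega_h:\ |\zeta|\le1-h,\ e\cdot\zeta<\tau\}.$$

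Let $G$ be the set of lattice points of the unit ball with $e\cdot\zeta\le\tau$. It contains $D$ and all neighbours of $D$, and $0\le\tau-e\cdot\zeta\le1$ on $G$. A point of $G\setminus D$ lies in the shell, or outside $\Omega$, or in the layer $e\cdot\zeta=\tau$, where $W=0$. By (11), $W\le y$ on $G\setminus D$.

Central differences are exact for the quadratic $\psi$, so on $D$

$$\Delta_hW=-\partial_e\psi\ge\alpha/2>\eta .$$

If $\zeta\in D$ and $W(\zeta)>y(\zeta)$, then $\psi(\zeta)>0$. By induction $\zeta$ is released, and it precedes $z$. So (8) gives $\Delta_hy(\zeta)\le\eta$. The maximum principle now yields $W\le y$ on $G$. In particular, by (10),

$$y(z-he)\ge\frac h2\,\psi(z-he)>\frac{\alpha h^2}4 .$$

The value $y(z)$ is still the value at the beginning of the iteration. If it is positive, $z$ is released by definition. If it is zero, then

$$F_i(y)\le q(z)-h^{-2}y(z-he)<\eta-\alpha/4<0,$$

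and $z$ is again released. $\square$

Lemma 4 needs a lower barrier with nonzero slope, whereas $u$ may have many critical points. We remove them by maximizing over small balls, a construction used for free boundary problems in Caffarelli [16].

**Theorem 1** *Let $\Omega$, $q$ and $u$ be as in Section 2. For all $k\ge1$, the iterates of Algorithm 1 satisfy*

$$\|x^k-u\|+\|x^k-x^*\|\le C\Big(\omega\big(k^{-1/5}+h^{1/3}\big)+\Lambda\Big). \tag{12}$$

*The constant is independent of $h$, $k$, $\sigma$, $x^0$ and the choices made in the algorithm.*

**Proof.** Let $0<r\le1$ and $h\le c_1r^3$, where $c_1\le1$ is fixed below. Write $\omega_r=\omega(r)$ and take $v$ from Lemma 2.

*Upper bound.* The function $\bar v=v+C_1\omega_r(1+P_0-P)$ satisfies $\bar v\ge u\ge0$ on $\Omega^r$ and $\Delta_h\bar v\le q$ at the nodes. Where $x^*>\bar v$ we have $\Delta_hx^*=q$. The maximum principle and (3) give

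$$x^k\le x^*\le\bar v\le u+C\omega_r. \tag{13}$$

*A family of lower barriers.* Put

$$m=2\big((C_1+1)\omega_r+\Lambda X\big),\qquad f=v+mP,\qquad s_*=m(P_0+2),$$

$$V(z)=\max_{B(z,r)}f\qquad(z\in\Omega^r).$$

By Lemma 2a),

$$u-C_1\omega_r\le V\le u+s_*-m\qquad\text{on }\Omega^r. \tag{14}$$

Let $z_0$ be a node with $V(z_0)>s_*$, and let $\zeta$ maximize $f$ over $B(z_0,r)$. By (14), $u(z_0)>m$, so $u>C_1\omega_r$ on this ball. Lemma 2b) gives

$$\min\{\Delta f,\Delta_hf\}\ge q(z_0)+\Lambda X+m/2\qquad\text{on }B(z_0,r). \tag{15}$$

For $z\in\Omega^r$ we have

$$V(z)\ge f(\zeta+z-z_0), \tag{16}$$

with equality at $z_0$. Hence

$$\Delta_hV(z_0)\ge\Delta_hf(\zeta)\ge q(z_0)+\Lambda X. \tag{17}$$

Suppose also that $q(z_0)\ge0$. By (15), $f(z)-\frac m2P(z-z_0)$ is subharmonic in $B(z_0,r)$, so on this ball

$$f(z)\le V(z_0)-\frac m{4d}\big(r^2-|z-z_0|^2\big).$$

Thus $|\zeta-z_0|=r$, and differentiation along the radius at $\zeta$ gives

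$$|\nabla f(\zeta)|\ge p_0:=\frac{mr}{2d}. \tag{18}$$

*Progress in one cycle.* By Lemma 2a), we can choose $C_2\ge Q$ such that $H=C_2m/r^2$ satisfies $|\nabla f|\le Hr$ and $|D^2f|\le H$ on $\Omega^{3r}$. Since $m\ge r$, also $H\ge Q$. Define

$$R=\frac{\eta p_0}{2H}=\frac{\eta r^3}{4dC_2},\qquad\delta=HR^2=\frac{\eta p_0R}2\ge cr^5 .$$

Then $R\le r$, $QR\le\eta p_0$ and $\delta\le m$. We take $c_1=\eta^2/(4dC_2)$, so that $h\le\eta R$.

Let $\Pi(k,s)$ be the statement that $x^k\ge V-s$ at all lattice points of $\Omega^r$. We claim that

$$\Pi(k,s)\ \text{ and }\ s-\delta\ge s_*\quad\Longrightarrow\quad\Pi(k+2d,s-\delta). \tag{19}$$

First we show that every node $z_0$ with $V(z_0)>s-\delta$ belongs to $S_{k+2d}$. If $q(z_0)<0$, this is Lemma 3c). Otherwise put $p=\nabla f(\zeta)$, so that $|p|\ge p_0$ by (18). From (16) and Taylor's formula,

$$V(z)\ge s+p\cdot(z-z_0)-2\delta\qquad\text{on }B(z_0,R). \tag{20}$$

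Since $2\delta\le\eta|p|R$, this and $\Pi(k,s)$ give (9). Next,

$$\delta\le|p|R\le HrR=\eta p_0r/2\le m/3.$$

So at a lattice point $z\in B(z_0,R)\setminus\Omega$, (14) and (20) give

$$x^k(z)=u(z)\ge V(z)-(s-\delta)+m\ge m-|p|R-\delta\ge|p|R.$$

Lemma 4 applies, and $z_0\in S_{k+2d}$.

Now let $w=V-(s-\delta)-x^{k+2d}$. By (14), $w\le0$ at lattice points of $\Omega^r\setminus\Omega$. A node where $w>0$ has $V>s-\delta$ and lies in $S_{k+2d}$. There $\Delta_hw\ge0$ by (8) and (17). The maximum principle gives $w\le0$, which proves (19).

*Conclusion.* Since $x^0\ge0$, the statement $\Pi(0,s_0)$ holds with $s_0=\max\{s_*,\max V\}\le C$. Apply (19) as long as possible. By monotonicity of the iterates and (14), for $k\ge C_3r^{-5}$ we obtain

$$x^k\ge V-s_*-\delta\ge u-C(\omega_r+\Lambda). \tag{21}$$

Choose $r=\max\{(C_3/k)^{1/5},(h/c_1)^{1/3}\}$. If $r\le1$, then (13), (21) and concavity of $\omega$ give (12). If $r>1$, then $\omega(k^{-1/5}+h^{1/3})\ge c$, and (12) follows from (3). $\square$

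The exponents in (12) are not claimed to be optimal. A much better rate holds when $u$ itself can serve as the barrier.

**Definition 3** *The solution $u$ is regular if there are $\varepsilon_0,\kappa>0$ such that the set $K=\{z\in\bar\Omega:u(z)\le\varepsilon_0\}$ lies in $\Omega$, the gradient of $u$ is Lipschitz continuous in a neighbourhood of $K$, and $|\nabla u|^2\ge\kappa u$ on $K$.*

This is the usual situation at a regular free boundary. Suppose that $g>0$, that $q$ is smooth and positive on $\{u=0\}$, and that $\{u=0\}$ has positive density at each free boundary point. By Caffarelli [17], the free boundary is then $C^1$, and $u$ is $C^2$ up to it from the positive side. Hence $|\nabla u|^2/u$ tends to $2q$ there, and $u$ is regular.

**Theorem 2** *Let $u$ be regular, and let $E_h=\|x^*-u\|$. There are $C>0$ and $\theta\in(0,1)$, independent of $h$, $\sigma$, $x^0$ and the choices made in Algorithm 1, such that*

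$$\|x^k-x^*\|\le C\big(\theta^k+E_h+h^2+\Lambda\big),\qquad k\ge0. \tag{22}$$

**Proof.** Choose $R_0>0$ and $H\ge Q$ such that, for all $z_0\in K$, the ball $B(z_0,R_0)$ lies in $\Omega$ and on this ball

$$u(z)\ge u(z_0)+\nabla u(z_0)\cdot(z-z_0)-H|z-z_0|^2 .$$

For $\varepsilon>0$ put

$$p_0=\sqrt{\kappa\varepsilon/2},\qquad R=\frac{\eta p_0}{2H},\qquad\beta=\min\Big\{\frac12,\frac{\eta^2\kappa}{8H}\Big\}.$$

Then $QR\le\eta p_0$ and $\beta\varepsilon\le HR^2=\eta p_0R/2$. Fix $\varepsilon_1\in(0,\varepsilon_0]$ such that $R\le R_0$ for $\varepsilon\le\varepsilon_1$. Let $\varepsilon_h=C_4(E_h+h^2+\Lambda)$, with $C_4$ so large that $\varepsilon\ge\varepsilon_h$ implies

$$h\le\eta R,\qquad 2E_h+\Lambda XP_0\le\beta\varepsilon/2. \tag{23}$$

Suppose that $\varepsilon_h\le\varepsilon\le\varepsilon_1$ and $x^k\ge u-\varepsilon$. Let $z_0$ be a node with $u(z_0)>(1-\beta)\varepsilon$. If $u(z_0)>\varepsilon$, then $x^k(z_0)>0$ and $z_0\in S_{k+1}$. Otherwise $z_0\in K$, and $p=\nabla u(z_0)$ satisfies $|p|\ge p_0$. At the lattice points of $B(z_0,R)$ we then have

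$$x^k(z)\ge p\cdot(z-z_0)-HR^2-\beta\varepsilon\ge p\cdot(z-z_0)-\eta|p|R,$$

so Lemma 4 applies. In both cases $z_0\in S_{k+2d}$.

Consequently $x^*-x^{k+2d}\le(1-\beta)\varepsilon+E_h$ at all lattice points outside $S_{k+2d}$. On $S_{k+2d}$ we have $x^*\ge x^{k+2d}>0$, so $\Delta_h(x^*-x^{k+2d})\ge-\Lambda X$ by (8). The maximum principle gives

$$x^*-x^{k+2d}\le(1-\beta)\varepsilon+E_h+\Lambda X(P_0-P)\qquad\text{on }\Omega_h .$$

By (23), $x^{k+2d}\ge u-(1-\beta/2)\varepsilon$.

Theorem 1 provides $k_0$ and $c_2>0$ such that $x^{k_0}\ge u-\varepsilon_1$ whenever $h,\Lambda\le c_2$. In that case induction and monotonicity give

$$u-x^{k_0+2dj}\le\max\{(1-\beta/2)^j\varepsilon_1,\ \varepsilon_h\},\qquad j\ge0.$$

Together with (3), this proves (22) with $\theta=(1-\beta/2)^{1/(2d)}$. If $h>c_2$ or $\Lambda>c_2$, then (22) follows from (3) alone. $\square$

Theorem 1 with $\Lambda=0$ and $k\to\infty$ shows that $E_h\to0$ as $h\to0$. For regular $u$, with either (4) or (5) and $\sigma\ge h^{-2}$, an error of order $E_h+h^2$ is reached in $O(\log(1/h))$ iterations. Theorem 2 gives no rate below this level.

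## 4 Method with smoothing

We now apply the Jacobian smoothing Brown's method (JSB) of [4] to $\sigma F$. For a smoothing parameter $\mu_k>0$, put

$$(s,t)=(x_i^k,F_i(y^i)),\qquad \rho=\sqrt{s^2+\sigma^2t^2},\qquad \tilde\rho=\sqrt{\rho^2+2\mu_k}.$$

The $i$-th linear equation in step S2 becomes

$$\Big(1-\frac s{\tilde\rho}\Big)x_i+\sigma\Big(1-\frac{\sigma t}{\tilde\rho}\Big)F_i(x)=\rho-\frac{\rho^2}{\tilde\rho}. \tag{24}$$

The Jacobian smoothing Newton's method (JSN) uses $x^k$ in place of $y^i$. Both coefficients in (24) are positive, so both methods are well defined.

**Theorem 3** *Fix $h$, $\sigma$, $x^0$, the numberings, an integer $k$ and $\varepsilon>0$. There is $\bar\mu>0$ with the following property. If $0<\mu_0,\dots,\mu_{k-1}\le\bar\mu$, then the $k$-th JSB iterate is within $\varepsilon$ of the $k$-th iterate of some run of Brown's method with (5), with the same starting point and numberings. The same relation holds between JSN and Newton's method.*

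**Proof.** Otherwise there is a sequence of runs violating the claim, whose smoothing parameters tend to zero. The right side of (24) lies in $[0,\sqrt{2\mu_k}]$, so it tends to zero. The $kn$ coefficient pairs lie in the compact set $-\partial\phi(0,0)$, and we pass to a subsequence along which they converge.

By Section 2, all limiting linear systems are nonsingular. Hence all intermediate points converge, and their limits satisfy the equations of step S2. If a pair $(s,t)$ has a nonzero limit, its limiting coefficients form $-\nabla\phi$ at that limit. If its limit is zero, they lie in $-\partial\phi(0,0)$. So the limit is a run of the method without smoothing, a contradiction. The proof for JSN is the same. $\square$

Thus (12), (22) and the estimates of the next section hold for the smoothed methods up to an arbitrarily small error, provided that the parameters are small enough. The threshold $\bar\mu$ depends on the mesh. We make no claim about larger smoothing parameters, such as the schedule tested in [4].

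## 5 Comparison with Newton's method

We give one example in favour of each method. In both, $x^0=0$.

**Example 1.** Let $\Omega$ be the open unit ball and $q=1$. Let $u=0$ for $|z|\le1/2$, and

$$u(z)=\frac1d\int_{1/2}^{|z|}\big(t-2^{-d}t^{1-d}\big)\,dt\qquad\text{for }1/2\le|z|\le1 .$$

This is a regular solution of (1), so Theorem 2 applies.

For Newton's method we use the familiar fact that the support grows by at most one layer per iteration. Suppose that $x^k$ vanishes at a node and at all its neighbours. Then $(x_i^k,F_i(x^k))=(0,1)$, and Lemma 1 gives $x_i^{k+1}=0$.

Let $h\le0.1$, and choose a node $z_0$ with $0.7\le|z_0|\le0.8$. By induction, $x^k$ vanishes at the nodes of $B(z_0,0.1-kh)$. Hence, for (4) and for (5) with any weight,

$$\|x^k-u\|\ge u(z_0)\ge c\qquad\text{for }k\le\frac1{10h}.$$

The same example with $d=1$ shows that Brown's method needs the change of direction. The maximum principle gives $x^*\le\frac12\max\{|z|-\frac12,0\}^2$, so all subsolutions vanish at the origin. Number the nodes from left to right in every iteration, and suppose that $x^k=0$ on $[0,1-(k+1)h]$. The nodes of $(0,1-(k+2)h]$ then successively have zero neighbours when their turn comes, so they stay at zero. Again order $1/h$ iterations are needed for a fixed accuracy.

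**Example 2.** Let $\Omega=(-1,1)$, $q=-1$, $g=0$ and $h=1/N$ with $N$ a positive integer. Then $x^*=u=(1-z^2)/2$ at the nodes, and no constraint is active.

**Theorem 4** *In Example 2 use the function (5) with any $\sigma\ge1$. The Newton iterates satisfy*

$$\|x^k-x^*\|\le\Lambda\,2^{-2^k},\qquad k\ge1.$$

*The Brown iterates, for every sequence of directions, satisfy*

$$\|x^k-x^*\|\ge\frac{3\Lambda}{64},\qquad 1\le k\le1+\frac1{64\sqrt h}.$$

**Proof.** Here $F(x)=Ax-\mathbf 1$, $Au=\mathbf 1$ and $\|A^{-1}\|=1/2$. In the first iteration of either method every pair $(s,t)$ has $s=0>t$. By (7), $(A+\Lambda I)x^1=\mathbf 1$.

*Newton's method.* Suppose that $(A+\lambda I)x^k=\mathbf 1$ with $\lambda=\tau_k/\sigma\ge0$. Then $0<x^k\le u$ and $F(x^k)=-\lambda x^k$. By (7), the next iterate satisfies an equation of the same form, with

$$\tau_{k+1}=\frac{\sqrt{1+\tau_k^2}-1}{\sqrt{1+\tau_k^2}+\tau_k}\le\frac{\tau_k^2}2 .$$

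Since $\tau_1=1/2$, we get $\tau_k\le2\cdot2^{-2^k}$. The first claim follows from

$$0\le u-x^k=\lambda A^{-1}x^k\le\lambda/4=\Lambda\tau_k/2 .$$

*Brown's method.* From $x^1\le1/2$ and $\Lambda\le1/2$ we get $Ax^1\ge\frac34\mathbf 1$, so $x^1\ge\frac34u$. Convexity of the square gives $A(u^2)\le2u\,Au=2u$ componentwise. Therefore $u-x^1=\Lambda A^{-1}x^1\ge\frac38\Lambda u^2$, and

$$u(0)-x^1(0)\ge\frac{3\Lambda}{32}. \tag{25}$$

Consider a later iteration, starting from $x=x^k$. The proof of Lemma 3 does not depend on the directions. All nodes are released in every iteration, so $0<x_i\le1/2$ and $F_i(x)\ge-\Lambda x_i$. Put

$$t_i=-F_i(y^i),\qquad\lambda_i=a_i/b_i,\qquad m_i=t_i-\lambda_ix_i,\qquad m_0=0.$$

By Lemma 1, $0\le m_i\le t_i$ and $\lambda_i\le\Lambda$. The pivots of $A+\operatorname{diag}(\lambda_i)$ are

$$\gamma_1=2h^{-2}+\lambda_1,\qquad\gamma_i=2h^{-2}+\lambda_i-h^{-4}/\gamma_{i-1},$$

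so $\gamma_i\ge h^{-2}$. After elimination, the $i$-th equation for an increment $\xi$ from $x$ is

$$\gamma_i\xi_i-h^{-2}\xi_{i+1}=m_i,\qquad\xi_{n+1}=0. \tag{26}$$

In particular $y_i^{i+1}-x_i=m_i/\gamma_i\le h^2m_i$. Hence $t_i\le\Lambda x_i+m_{i-1}$, that is,

$$m_i-m_{i-1}\le(\Lambda-\lambda_i)x_i .$$

With $\rho_i=\sqrt{x_i^2+\sigma^2t_i^2}\ge\sigma t_i$, formula (7) gives

$$t_i(\Lambda-\lambda_i)=\frac{t_i(\sigma t_i-\rho_i+2x_i)}{2\sigma(\rho_i+\sigma t_i)}\le\frac{x_i}{2\sigma^2}=2\Lambda^2x_i .$$

Combining these inequalities, we obtain

$$m_i^2-m_{i-1}^2\le2m_i(m_i-m_{i-1})\le2t_i(\Lambda-\lambda_i)x_i\le\Lambda^2 .$$

So $m_i\le\Lambda\sqrt n$. Back substitution in (26), together with $n<2/h$, yields

$$\|x^{k+1}-x^k\|\le h^2\sum_{i=1}^nm_i\le3\Lambda\sqrt h .$$

By (25), $u(0)-x^k(0)\ge3\Lambda/32-3(k-1)\Lambda\sqrt h$, which proves the second claim. $\square$

Letting first $h\to0$ and then $k\to\infty$ in Theorem 4 shows that the term $\Lambda$ in (12) cannot be replaced by $o(\Lambda)$. For the unweighted Fischer-Burmeister function, Newton's method solves Example 2 to accuracy $10^{-9}$ in five iterations on every mesh. Brown's method needs more than $h^{-1/2}/64$ iterations to reach accuracy $0.02$.
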